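# Cycle or Coin? The Exact Value of Scheduling in Multiscale Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale zeroth-order (ZO) methods such as ENGINE alternate long phases of low-rank sampling with long phases of full-space sampling. The same queries could instead be allocated by tossing a coin at every step. We ask how much the order of the queries is worth, and answer this for Gaussian ZO descent on quadratics. Let $\gamma$ be the mixing gap, which is the convergence rate of the best coin up to a constant factor. A repeated V-cycle is no faster than a coin, up to a factor that tends to one as the effective dimension grows. Yet **two V-cycles of unequal lengths** can reach the rate $\Omega(\gamma\log(1/\gamma))$, using one isotropic fine level and one LoRA coarse level. No schedule chosen in advance has a better order of growth, whatever the number of levels. With $b$ directions per step and effective rank at least $q$, the largest rate over all problems and schedules is

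$$\Big(\frac{b+q+1}{2(q+1)}+o(1)\Big)\,\gamma\log\frac1\gamma\qquad(\gamma\to0).$$

Sampling noise imposes this ceiling. With exact gradients, two V-cycles can converge at a rate independent of $\gamma$.

## 1 Introduction

ENGINE, proposed by Ouyang et al. [1], fine-tunes a model from function values by sampling in two spaces: a coarse LoRA space and the full weight space. A V-cycle couples them, with 480 coarse updates followed by 480 fine updates. The phase lengths are tuned empirically, and the convergence theorem of [1] treats the coarse updates alone.

A step costs the same number of forward passes in either space. The V-cycle therefore has a simple competitor, which picks the space at random at each step. This raises a question: **how much faster can a well-ordered sequence of coarse and fine queries be than the best coin?**

Existing general comparisons do not answer it. The quantum union bound [2, 3] and its recent consequences for Markov chains [4] limit what an ordering achieves before the error first falls by a constant factor. Beyond that point they are vacuous, so they do not bound the convergence rate. Table 1 gives the answer.

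**Table 1.** Largest speed-up over the best coin, for a fixed number of directions per step. The step bound $\beta$ tends to zero as the effective rank grows.

| Schedule | Gradients | Speed-up |
|---|---|---|
| One V-cycle, repeated ($\beta<1$) | zeroth-order | at most $1/(1-\beta)$ |
| Two V-cycles, alternated | zeroth-order | $\Theta(\log(1/\gamma))$ |
| Any schedule, any number of levels | zeroth-order | $\Theta(\log(1/\gamma))$ |
| Two V-cycles, alternated | exact | $\Omega(1/\gamma)$ |

The paper makes three contributions.

- **A ceiling for every order.** We bound the error from below at every horizon, on every quadratic, and for every schedule (Theorem 3.4). The bound does not depend on the dimension or the number of levels. Its proof treats sampling noise as a complex perturbation of the step size.
- **A separation between one cycle and two.** One V-cycle gains essentially nothing (Theorem 3.1), while two can gain the full logarithm (Theorem 4.1).
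- **The sharp constant.** The leading constant of the ceiling is attained for every batch size and every effective rank (Theorem 4.2).

Appendix A discusses earlier work.

## 2 Preliminaries & Problem Setup

Sec. 2.1 reduces a ZO step to a random linear map. Sec. 2.2 defines the schedules that we compare.

### 2.1 Zeroth-Order Steps on Several Levels

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the semidefinite order. The objective is $f(w)=\frac12(w-w^\star)^\top H(w-w^\star)$ on $\mathbb R^d$, with $H\succ0$. The error $x=H^{1/2}(w-w^\star)$ satisfies $f=\|x\|^2/2$.

**Levels.** A *level* is a nonzero sampling covariance $\Sigma_i\succeq0$, taken from a finite list. For LoRA factors held at $(B,A)$, the coarse level is the covariance of the linearized perturbation $B\,\Delta A+\Delta B\,A$. A step at level $i$ draws $b$ independent directions $z_j\sim\mathcal N(0,\Sigma_i)$ and sets

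$$w^+=w-\frac\eta b\sum_{j=1}^b\frac{f(w+\epsilon z_j)-f(w-\epsilon z_j)}{2\epsilon}\,z_j .$$

As $\epsilon\to0$, the $K$-sample leave-one-out estimator of [1] multiplies the gradient by a sample covariance matrix. It then has the same law as this estimator with $b=K-1$.

Put $S_i=H^{1/2}\Sigma_iH^{1/2}$ and $D=\eta S_i$. We identify the step with $D$. The finite differences are exact, so

$$x^+=(I-\widehat D)x,\qquad \widehat D=\frac1b\sum_{j=1}^by_jy_j^\top,\qquad y_j\sim\mathcal N(0,D).$$

**Second moments.** By the Gaussian fourth-moment formula, $X=\mathbb E\,xx^\top$ evolves under

$$\mathcal T_D(X)=(I-D)X(I-D)+\mathcal N_D(X),\qquad \mathcal N_D(X)=\tfrac1b\big(DXD+\operatorname{tr}(DX)D\big).\tag{1}$$

For $X\succeq0$ we have $D^{1/2}XD^{1/2}\preceq\operatorname{tr}(DX)I$, and hence

$$\tfrac2b\,DXD\preceq\mathcal N_D(X)\preceq\tfrac2b\operatorname{tr}(DX)\,D.\tag{2}$$

With $\theta(D)=\big((b+1)\|D\|+\operatorname{tr}D\big)/b$, the same formula gives

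$$\mathbb E\widehat D^2\preceq\theta(D)D,\qquad \mathbb E\|x^+\|^2\le\|x\|^2-(2-\theta(D))\langle x,Dx\rangle.\tag{3}$$

**Admissible steps.** A step is *admissible* if $\theta(D)\le2$. This holds exactly when the expected loss does not increase from any point. Let $q\ge1$ be a lower bound on the effective ranks $\operatorname{tr}S_i/\|S_i\|$. Every admissible step satisfies

$$\|D\|\le\beta:=\frac{2b}{b+q+1}<2 .$$

### 2.2 Schedules, Coins and the Mixing Gap

A *schedule* is a sequence $D_1,D_2,\dots$ of admissible steps. It may depend on $H$ and may be random, but it is independent of the sampled directions. Its worst-case error and its rate are

$$\mathcal E_T=\max_{\|x_0\|=1}\mathbb E\|x_T\|^2,\qquad R=\limsup_{T\to\infty}\frac1T\log\frac1{\mathcal E_T}.$$

A *V-cycle* repeats $M$ copies of a step $D_c$ followed by $N$ copies of a step $D_f$. A *coin* is a schedule with i.i.d. steps. The *mixing gap* is

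$$\gamma_\star=\max\ \lambda_{\min}(\mathbb E D),$$

where the maximum runs over all distributions on admissible steps. For $\gamma_\star<1$, the best coin rate satisfies

$$\gamma_\star/2\le R_{\rm coin}\le-2\log(1-\gamma_\star).\tag{4}$$

For the left inequality, halve the steps of an optimal distribution and apply (3). For the right inequality, use $\mathbb Ex_T=(I-\mathbb ED)^Tx_0$ and Jensen's inequality. With one isotropic level and $b=1$, the quantity $1/\gamma_\star$ has order $\operatorname{tr}H/\lambda_{\min}(H)$.

## 3 Limits of Scheduling

§3.1 treats a single V-cycle by a spectral argument. §3.2 treats arbitrary schedules, where that argument is unavailable.

### 3.1 Why Does One V-cycle Gain Nothing?

One period of a V-cycle is a product of two positive definite operators on second moments. Such a product is similar to a self-adjoint operator, and this allows a direct comparison.

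**Theorem 3.1 (V-cycle versus coin).** *Suppose $\beta<1$. Any V-cycle with lengths $M,N$ has rate at most $1/(1-\beta)$ times that of the coin which takes $D_c$ with probability $M/(M+N)$ and $D_f$ otherwise.* Proof in Appendix B.1.

For $b=5$ and $q=1000$, the factor is about $1.01$, whatever the phase lengths.

### 3.2 Sampling Noise Caps Every Schedule

Fix deterministic steps $D_1,\dots,D_T$ and a unit vector $u$. Multiply every step size by a complex number $\zeta$, and define

$$p(\zeta)=u^\top(I-\zeta D_T)\cdots(I-\zeta D_1)u,\qquad \Gamma=\sum_{t=1}^T\langle u,D_tu\rangle .$$

Then $p(0)=1$ and $p'(0)=-\Gamma$, and neither value depends on the order. A clever order can force $p(1)=0$. Lemma 3.2 shows that a noisy method needs more: $p$ must be small on a whole disc around $1$. Lemma 3.3 limits how small it can be there.

**Lemma 3.2 (noise as a complex step size).** *If $x_0=u$, then for every $\zeta\in\mathbb C$,*

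$$\mathbb E\langle u,x_T\rangle^2\ge|p(\zeta)|^2\big(1+\tfrac b2|\zeta-1|^2\big)^{-T}.$$

Proof in Appendix B.2.

**Lemma 3.3 (three circles).** *For every $s\in(0,1)$ there is a $\zeta$ with $|\zeta-1|\le 2s/(1-s)$ and $|p(\zeta)|\ge s^{\Gamma/(2-\beta)}$.* Proof in Appendix B.3.

Combining the two lemmas gives the ceiling. Define $\Phi(0)=0$ and

$$\Phi(\gamma)=\gamma+\frac{2\gamma}{2-\beta}\log\Big(1+\sqrt{2b/\gamma}\Big).$$

**Theorem 3.4 (logarithmic ceiling).** *For every schedule, every $T\ge1$ and every unit vector $x_0=u$,*

$$\mathbb E\langle u,x_T\rangle^2\ge e^{-T\Phi(\gamma)},\qquad\text{where}\quad\gamma=\frac1T\sum_{t=1}^T\mathbb E\langle u,D_tu\rangle .$$

*Consequently $\mathcal E_T\ge e^{-T\Phi(\gamma_\star)}$ for all $T$, and $R\le\Phi(\gamma_\star)$.* Proof in Appendix B.4.

For $0<\gamma_\star<1$, Eq. (4) bounds the speed-up of any schedule over the best coin by

$$2+\frac4{2-\beta}\log\Big(1+\sqrt{2b/\gamma_\star}\Big).$$

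**Other sources of noise.** The proof uses only $0\preceq D_t\preceq\beta I$ and the left inequality in (2). The covariance may therefore change at every step. The theorem also covers forward differences and the leave-one-out estimator at any radius $\epsilon$. Their extra term is odd in the directions, so it is uncorrelated with the even main term and only increases the second moment.

## 4 Separating Instances

We now show that the logarithm occurs, determine its constant, and identify its cause.

### 4.1 Two V-cycles Reach the Ceiling

A direction that both levels damp slowly can still be rotated. Two coarse phases, separated by a short fine phase, carry it into its orthogonal complement in $O(1/\gamma_\star)$ steps. A longer fine phase then removes it, leaving only the sampling noise collected along the way.

**Theorem 4.1 (two levels).** *There is an absolute constant $c>0$ with the following property. For all $b\ge1$, $m\ge4$ and $n\ge1$, there are quadratics on $\mathbb R^{m\times n}$ with arbitrarily small $\gamma_\star>0$ such that:*

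1. *The fine level is $\Sigma_f=I$. The coarse level is the law of $B\,\Delta A$, for a fixed $B\in\mathbb R^{m\times3}$ and a standard Gaussian $\Delta A$. Both have effective rank at least $n$.*
2. *A schedule that alternates two V-cycles, with one constant step size, has $R\ge c\,\gamma_\star\log(1/\gamma_\star)$.*

Proof in Appendix C.2.

This coarse level is linearized LoRA at $A=0$, where the cycles of [1] begin. If $n\ge3b$, then $\beta\le1/2$, so by Theorem 3.1 every single V-cycle on these instances has rate $O(\gamma_\star)$.

### 4.2 The Sharp Constant

Fix integers $b,q\ge1$. Let $R^\star(\gamma)$ be the supremum of $R$ over all schedules and all problems with $\gamma_\star\le\gamma$ whose levels have effective rank at least $q$.

**Theorem 4.2 (exact value of scheduling).**

$$\lim_{\gamma\to0}\frac{R^\star(\gamma)}{\gamma\log(1/\gamma)}=\frac1{2-\beta}=\frac{b+q+1}{2(q+1)}.$$

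*Deterministic periodic schedules in dimension $q+2$ approach this limit.* Proof in Appendix C.3.

### 4.3 Ablation: What Happens Without Sampling Noise?

Replace $\widehat D$ by its mean $D$. Admissibility becomes $\|D\|\le2$, and the upper bound in (4) still holds.

**Proposition 4.3 (exact gradients).** *There are two-level problems in dimension four, with arbitrarily small $\gamma_\star>0$, on which two alternating V-cycles have rate at least an absolute positive constant.* Proof in Appendix C.4.

The speed-up is then $\Omega(1/\gamma_\star)$. Thus Theorem 3.4 has no noiseless counterpart.

## 5 Conclusions

On quadratics, the largest gain from ordering zeroth-order queries is logarithmic in the inverse mixing gap. One V-cycle obtains none of it, and two V-cycles can obtain all of it up to a constant. In high effective dimension, any substantial advantage of a V-cycle method over random mixing must come from ingredients outside this model, such as changing LoRA factors, learned curvature, momentum or a subgrid correction. Appendix D lists what remains open.

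## Appendix A. Related Work

**Zeroth-order dynamics.** The Gaussian estimator is analyzed in [5]. Song et al. [6] use the second-moment operator (1) to study the mean-square stability of ZO methods. Our question concerns products of these operators for different covariances.

**Ordered and random updates.** Comparing multiplicative with additive subspace correction is a classical subject [7]. Cyclic coordinate descent can be far slower than random sampling [8], and it is faster on some classes of problems [9]. For Gibbs samplers, He et al. [10] exhibit polynomial gaps in mixing time, and Gaitonde and Mossel [11] prove general polynomial comparisons.

The closest upper bounds on the gain from ordering are the following. For orthogonal projections $P_t$ with $\Gamma=\sum_t\langle u,(I-P_t)u\rangle\le1$, the sharp quantum union bound [2, 3] gives

$$\|P_T\cdots P_1u\|^2\ge\Big(\frac{1-\Gamma}{1+\Gamma}\Big)^2 .$$

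Kwon [4] shows that random scan costs at most twice as much as any deterministic scan, for Gibbs updates and for positive semidefinite reversible updates. Cost there is measured by the norm gap of one sweep. Theorem 3.4 remains informative for all $\Gamma$, and Proposition 4.3 shows why this requires noise. The alternation of mirror-image steps in Appendix C.3 is the device used in [3, §3.6] to show that the union bound is tight.

**Matrix inequalities.** The proof of Theorem 3.1 applies the standard two-operator argument for Golden–Thompson-type inequalities [12] to second moments. Complex interpolation was used for longer products by Sutter, Berta and Tomamichel [13], and for Lyapunov exponents by Lemm and Sutter [14]. The multivariate Golden–Thompson inequality of [13] bounds an average of products with complex exponents. Here Lemma 3.2 lets the algorithm's own noise pay for the move into the complex plane. Lemma 3.3 rests on a classical type of boundary Schwarz estimate.

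## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.1 (V-cycle versus coin)

Write $\mathcal T_c,\mathcal T_f$ for the two maps (1), and put $\overline{\mathcal T}=(M\mathcal T_c+N\mathcal T_f)/(M+N)$. They are self-adjoint on the space of symmetric matrices with the trace inner product. In this proof, $\preceq$ compares quadratic forms on that space.

*Step 1. Express the rates spectrally.* If a linear map $\mathcal S$ preserves positive semidefiniteness, then $\max_{\|x\|=1}\operatorname{tr}\mathcal S(xx^\top)$ is its operator norm for the trace norm. Also $\mathcal E_T$ is nonincreasing, by (3). Gelfand's formula therefore gives the rates

$$-\frac{\log r}{M+N}\quad\text{(V-cycle)},\qquad-\log\bar r\quad\text{(coin)},$$

where $r$ and $\bar r$ are the spectral radii of $\mathcal T_f^N\mathcal T_c^M$ and $\overline{\mathcal T}$.

*Step 2. Locate the spectra.* By (3), each $\mathcal T_D$ is a trace-norm contraction. For symmetric $X$,

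$$\langle X,\mathcal T_DX\rangle\ge\operatorname{tr}\big(X(I-D)X(I-D)\big)\ge(1-\beta)^2\operatorname{tr}X^2 .$$

So both spectra lie in $[(1-\beta)^2,1]$. On this interval,

$$-\log t\le\frac{1-t}{\sqrt t}\le\frac{1-t}{1-\beta}.$$

*Step 3. Take logarithms.* The largest eigenvalue of $\mathcal T_c^{M/2}\mathcal T_f^N\mathcal T_c^{M/2}$ is $r$. Hence $\mathcal T_f^N\preceq r\,\mathcal T_c^{-M}$. The logarithm is operator monotone, so

$$(-\log r)\,\mathcal I\preceq-M\log\mathcal T_c-N\log\mathcal T_f\preceq\frac{M+N}{1-\beta}\,(\mathcal I-\overline{\mathcal T}).$$

Evaluate this at a top eigenvector of $\overline{\mathcal T}$, and use $1-\bar r\le-\log\bar r$. ∎

### B.2 Proof of Lemma 3.2 (noise as a complex step size)

On complex Hermitian matrices, define the order-preserving map

$$\mathcal S_D(X)=(I-D)X(I-D)+\tfrac2bDXD .$$

By (2) and induction,

$$\mathbb E\,x_Tx_T^\top\succeq\mathcal S_{D_T}\cdots\mathcal S_{D_1}(uu^\top).$$

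Let $\kappa=1+\frac b2|\zeta-1|^2$. For $e,y\in\mathbb C^d$, write $I-\zeta D=(I-D)-(\zeta-1)D$. Cauchy–Schwarz gives

$$|e^*(I-\zeta D)y|^2\le\kappa\big(|e^*(I-D)y|^2+\tfrac2b|e^*Dy|^2\big).$$

Thus $y'=(I-\zeta D)y$ satisfies $y'y'^*\preceq\kappa\,\mathcal S_D(yy^*)$. Iterate $T$ times from $y=u$, and evaluate both sides at $u$. ∎

### B.3 Proof of Lemma 3.3 (three circles)

*Step 1. Pass to the unit disc.* Put

$$\zeta(z)=\frac{1-z}{1+(1-\beta)z},\qquad Q(z)=p(\zeta(z)).$$

Since $|1-\beta|<1$, the function $Q$ is holomorphic near the closed unit disc. On that disc,

$$1-\beta\zeta(z)=\frac{z+(1-\beta)}{1+(1-\beta)z}$$

has modulus at most one. By convexity, $|1-\lambda\zeta(z)|\le1$ for all $\lambda\in[0,\beta]$. Each $I-\zeta(z)D_t$ is therefore a contraction, and $|Q|\le1$. Moreover $\zeta(1)=0$ and $\zeta'(1)=-1/(2-\beta)$, so

$$Q(1)=1,\qquad Q'(1)=\Gamma/(2-\beta).$$

*Step 2. Apply Hadamard's theorem.* Let $M_s=\max_{|z|=s}|Q(z)|$. For $s<\rho<1$, the three-circles theorem gives $|Q(\rho)|\le M_s^{\log\rho/\log s}$. Equivalently,

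$$\log M_s\ge\log s\cdot\frac{\log|Q(\rho)|}{\log\rho}.$$

As $\rho\uparrow1$, the fraction tends to $Q'(1)$. Hence $M_s\ge s^{\Gamma/(2-\beta)}$. Finally, on $|z|=s$,

$$|\zeta(z)-1|=\frac{(2-\beta)s}{|1+(1-\beta)z|}\le\frac{2s}{1-s}.\qquad∎$$

### B.4 Proof of Theorem 3.4 (logarithmic ceiling)

If $\gamma=0$, then every $D_tu=0$ almost surely, and $x_T=u$. Suppose $\gamma>0$.

Condition on the schedule and combine Lemmas 3.2 and 3.3. Then average over the schedule, using the convexity of $\Gamma\mapsto s^{2\Gamma/(2-\beta)}$ and $\mathbb E\Gamma=T\gamma$. This gives

$$\mathbb E\langle u,x_T\rangle^2\ge s^{2T\gamma/(2-\beta)}\exp\Big(-\frac{2bTs^2}{(1-s)^2}\Big).$$

The choice $1/s=1+\sqrt{2b/\gamma}$ makes the right side equal to $e^{-T\Phi(\gamma)}$.

For the consequence, take $u$ to be a bottom eigenvector of $T^{-1}\sum_t\mathbb ED_t$. This matrix is the mean of a distribution on admissible steps, so $\gamma\le\gamma_\star$. The function $\Phi$ is increasing, because $\log(1+y)\ge y/(1+y)$ for $y\ge0$. ∎

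## Appendix C. Constructions

Throughout, $\delta\to0$ with the other parameters fixed, and

$$\ell=\log^4(1/\delta),\qquad N_0=\big\lceil1/(\delta\sqrt\ell)\big\rceil .$$

Each construction first makes the mean iterate nearly vanish. The next lemma then controls the noise.

### C.1 The Noise Left by One Period

Split $\mathbb R^d$ orthogonally into a slow block and a fast block, marked by superscripts $s$ and $f$. For deterministic steps, put $U=(I-D_T)\cdots(I-D_1)$.

**Lemma C.1 (noise floor).** *Let $a\in(0,1)$ and $\varrho=1-a^2$. Suppose every step satisfies*

$$\theta(D_t)\le2-a,\qquad\|D_t^{ss}\|\le\mu,\qquad D_t^{ff}\succeq aI .$$

*Then $\mathcal E_T\le\|U\|^2+O(\mu+T\mu^2+T\varrho^{T-1})$, with a constant depending only on $a$ and $d$.*

**Proof.** *Step 1. Bound the fast component.* Run any sequence of such steps from a unit vector. By (3), $\mathbb E\|x_t\|^2\le1$. The fast component obeys

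$$x_t^f=(I-\widehat D_t^{ff})x_{t-1}^f-(\widehat D_tx_{t-1}^s)^f .$$

Here $\widehat D_t^{ff}$ is the estimator associated with $D_t^{ff}$, and $\theta(D_t^{ff})\le\theta(D_t)$. By (3), the first term has mean square at most $\varrho\,\mathbb E\|x_{t-1}^f\|^2$, and the second at most $2\mu$. Minkowski's inequality and induction give

$$\big(\mathbb E\|x_t^f\|^2\big)^{1/2}\le\varrho^{t/2}+\frac{\sqrt{2\mu}}{1-\sqrt\varrho}.$$

Any $D$ satisfying the hypotheses has $\langle x,Dx\rangle\le2\mu\|x^s\|^2+4\|x^f\|^2$. Therefore

$$\mathbb E\langle x_t,Dx_t\rangle=O(\mu+\varrho^t).\tag{5}$$

*Step 2. Sum the injected noise.* Let $X_t=\mathbb E\,x_tx_t^\top$ and $U_t=(I-D_T)\cdots(I-D_{t+1})$. Unrolling (1) and applying (2) gives

$$\operatorname{tr}X_T\le\|U\|^2+2\sum_{t=1}^T\operatorname{tr}(D_tX_{t-1})\,\operatorname{tr}(U_tD_tU_t^\top).$$

By (5), the first trace in the sum is $O(\mu+\varrho^{t-1})$.

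The second trace equals $\sum_j\langle U_t^\top e_j,D_tU_t^\top e_j\rangle$. The vector $U_t^\top e_j$ is the mean of the iterate obtained from $e_j$ by running $D_T,\dots,D_{t+1}$. Jensen's inequality and (5) bound this trace by $O(\mu+\varrho^{T-t})$. Summing the products proves the lemma. ∎

We use the lemma with $a$ and $d$ fixed, $T=\Theta(1/\delta)$, $\mu=O(\delta\ell)$ and $\|U\|^2=O(\delta)$. It then gives $\mathcal E_T=O(\delta\ell^2)$. Repeating the period gives $\mathcal E_{jT}\le\mathcal E_T^j$, so

$$R\ge(1-o(1))\,\frac{\log(1/\delta)}{T}.\tag{6}$$

### C.2 Proof of Theorem 4.1 (two levels)

*Step 1. Find an exact cancellation.* In $\mathbb R^3$, take the orthogonal unit vectors

$$u=(1,3,4)/\sqrt{26},\qquad\nu=(1,1,-1)/\sqrt3 .$$

For $\sigma\in(0,1)$, put

$$C=\operatorname{diag}(0,\sigma^2,1),\qquad F=\nu\nu^\top+\sigma^2(I-uu^\top-\nu\nu^\top),\qquad t_1=\sigma^{-1},\qquad t_2=\sigma^{-3},$$

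and define

$$\varphi(s)=\langle u,e^{-t_2C}e^{-sF}e^{-t_1C}u\rangle .$$

Clearly $\varphi(0)>0$. As $\sigma\to0$,

$$e^{-t_1C}\to\operatorname{diag}(1,1,0),\qquad e^{-t_2C}\to\operatorname{diag}(1,0,0),\qquad e^{-F/\sigma}\to I-\nu\nu^\top .$$

Hence

$$\varphi(1/\sigma)\to\tfrac1{26}\big(1-\tfrac43\big)<0 .$$

Fix an absolute $\sigma$ with $\varphi(1/\sigma)<0$, and choose $s_0>0$ with $\varphi(s_0)=0$. Extend to $\mathbb R^{m-1}$ by replacing $C,F,u$ with $C\oplus0$, $F\oplus I$, $u\oplus0$. This leaves $\varphi$ unchanged.

*Step 2. Build the problem.* On $\mathbb R^m$, define

$$\bar S_c=\delta C\oplus1,\qquad\bar S_f=(\delta\ell F+\delta^2uu^\top)\oplus1 .$$

Vectorize matrices row by row. Take $H=\bar S_f\otimes I_n$, which is positive definite. The matrix $\bar S_f^{-1/2}\bar S_c\bar S_f^{-1/2}$ has rank three, so it equals $BB^\top$ for some $B\in\mathbb R^{m\times3}$. The two levels of the theorem then have

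$$S_f=\bar S_f\otimes I_n,\qquad S_c=\bar S_c\otimes I_n .$$

For small $\delta$, both have norm one and trace between $n$ and $n+o(1)$. So we may take $q=n$, and every admissible step size is at most $\beta$. Testing against $(u\oplus0)\otimes e_1$ gives $\gamma_\star\le\beta\delta$. Also $\gamma_\star>0$, because $S_f\succ0$.

*Step 3. Choose the period.* Use $\eta=\beta/2$ throughout, and set

$$M_j=\Big\lceil\frac{t_j}{\eta\delta}\Big\rceil,\qquad N_1=\Big\lceil\frac{s_0}{\eta\delta\ell}\Big\rceil .$$

One period consists of $N_0$ fine, $M_1$ coarse, $N_1$ fine, $M_2$ coarse and $N_0$ fine steps. After its first $N_0$ steps, the repeated schedule alternates the V-cycles $(M_1,N_1)$ and $(M_2,2N_0)$. The period has length

$$T=(1+o(1))\,\frac{t_1+t_2}{\eta\delta}.$$

Let the last row of the weight matrix be the fast block. There $U$ equals $(1-\eta)^TI$. On the slow block, omitting the factor $I_n$, the phases have the following mean maps:

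- The coarse phases give $e^{-t_jC}+O(\delta)$.
- The middle fine phase gives $e^{-s_0F}+O(\delta\ell)$.
- Each outer fine phase gives $uu^\top+O(\delta)$. Indeed, it multiplies $u$ by $1-O(\delta)$, and its norm on $u^\perp$ is at most $e^{-\eta\sigma^2\sqrt\ell}=O(\delta)$.

Their product is $\varphi(s_0)uu^\top+O(\delta\ell)$. Hence $\|U\|=O(\delta\ell)$.

*Step 4. Add the noise.* Every step has $\theta\to1$, $D^{ff}=\eta I$ and $\|D^{ss}\|=O(\delta\ell)$. Eq. (6) gives

$$R\ge(1-o(1))\,\frac{\beta\delta\log(1/\delta)}{2(t_1+t_2)} .$$

The function $\gamma\log(1/\gamma)$ increases near zero, and $\gamma_\star\le\beta\delta$. The theorem follows with $c=1/(3(t_1+t_2))$. ∎

### C.3 Proof of Theorem 4.2 (exact value of scheduling)

Theorem 3.4 gives $R^\star(\gamma)\le\Phi(\gamma)$, which proves the upper bound. For the lower bound, fix $\tau>2$ and $\eta\in(0,\beta)$.

*Step 1. Make a quarter turn in time at most $\tau$.* We find vectors $h_1,\dots,h_J\in\mathbb R^2$ with first coordinate $1$, and times $t_j>0$ with $\sum_jt_j\le\tau$, such that

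$$\big\langle e_1,\,e^{-t_Jh_Jh_J^\top}\cdots e^{-t_1h_1h_1^\top}e_1\big\rangle=0 .\tag{7}$$

Take an even $J\ge4$, and split $[0,\pi/2]$ into $J$ intervals of length $\Delta=\pi/(2J)$. Let $\alpha_j$ be the endpoint of the $j$-th interval nearest to $\pi/4$. Put $h_j=(1,-\cot2\alpha_j)$.

Under $\dot x=-h_jh_j^\top x$, the polar angle $\alpha$ of $x$ satisfies

$$\dot\alpha=(\cos\alpha-\cot2\alpha_j\sin\alpha)(\sin\alpha+\cot2\alpha_j\cos\alpha)=\frac{\sin(2\alpha_j+\omega)}{2\sin^22\alpha_j},$$

where $\omega=2(\alpha_j-\alpha)$. On the $j$-th interval, $|\omega|\le2\Delta$ and $\omega\cos2\alpha_j\ge0$. Hence

$$\dot\alpha\ge\frac{\cos2\Delta}{2\sin2\alpha_j}.$$

The angle therefore crosses this interval in a time $t_j\le2\Delta\sin(2\alpha_j)/\cos2\Delta$. After all $J$ crossings it equals $\pi/2$, which is (7). As $J\to\infty$, the sum of these time bounds tends to

$$\int_0^{\pi/2}2\sin2\alpha\,d\alpha=2 .$$

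Fix $J$ large enough that the sum is at most $\tau$.

*Step 2. Build the levels.* Take $H=I$ on $\mathbb R^2\oplus\mathbb R^q$, with the first summand slow. Define unit vectors in $\mathbb R^3$ by

$$k_j^\pm=\Big(\pm\sqrt\delta\,h_j,\ \sqrt{1-\delta\|h_j\|^2}\Big),$$

and take the levels

$$S_j^\pm=k_j^\pm(k_j^\pm)^\top\oplus I_{q-1},\qquad S_0=\operatorname{diag}(0,\delta\ell)\oplus I_q .$$

For small $\delta$, each level $S$ has norm one, trace between $q$ and $q+o(1)$, and $\langle e_1,Se_1\rangle\le\delta$. Thus $\gamma_\star\le\beta\delta$. We use step size $\eta$ at every level, so $\theta\to2\eta/\beta<2$.

*Step 3. Alternate mirror-image steps.* Drop the index $j$. On $\mathbb R^3$, put $G_\pm=I-\eta k^\pm(k^\pm)^\top$ and $Z=\operatorname{diag}(1,1,-1)$. Since $Zk^+=-k^-$, we have $G_-=ZG_+Z$, and so

$$G_-G_+=(ZG_+)^2 .$$

The map $ZG_+$ fixes the slow direction orthogonal to $h$. It preserves the plane spanned by $h$ and $e_3$. On this plane it equals $\operatorname{diag}(1,\eta-1)+O(\sqrt\delta)$, with determinant $\eta-1$ and trace $\eta(1-2\delta\|h\|^2)$. Its eigenvalues there are consequently

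$$1-\eta'\delta\|h\|^2+O(\delta^2)\quad\text{and}\quad\eta-1+O(\delta),\qquad\text{where}\quad\eta'=\frac{2\eta}{2-\eta}.$$

They stay separated, so the spectral projectors are within $O(\sqrt\delta)$ of the orthogonal projectors onto $h$ and $e_3$. Also $|\eta-1|<1$.

It follows that $M_j=\lceil t_j/(2\eta'\delta)\rceil$ pairs of steps at levels $S_j^+,S_j^-$ have mean map

$$\big(e^{-t_jh_jh_j^\top}\oplus0\big)+O(\sqrt\delta)$$

on $\mathbb R^2\oplus\mathbb R^q$.

*Step 4. Close the period.* Run these $J$ blocks in order, with $N_0$ steps at level $S_0$ before them and after them. Each outer phase has mean map $e_1e_1^\top+O(\delta)$. By (7), $\|U\|=O(\sqrt\delta)$.

The period has length $T=\Theta(1/\delta)$, with $T\le(1+o(1))\tau/(\eta'\delta)$. Every step has $\|D^{ss}\|=O(\delta\ell)$ and $D^{ff}\succeq(\eta-o(1))I$. So (6) applies. Taking $\delta=\gamma/\beta$ gives

$$\liminf_{\gamma\to0}\frac{R^\star(\gamma)}{\gamma\log(1/\gamma)}\ge\frac{\eta'}{\beta\tau}.$$

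As $\eta\uparrow\beta$ and $\tau\downarrow2$, the right side tends to $1/(2-\beta)$. ∎

### C.4 Proof of Proposition 4.3 (exact gradients)

Use the three-dimensional data from Step 1 of Appendix C.2, and write $u$ also for $u\oplus0$. Take $H=I$ and the levels

$$S_c=\delta C\oplus1,\qquad S_f=(F+\delta uu^\top)\oplus1 .$$

Then $0<\gamma_\star\le2\delta$. With $M_j=\lceil t_j/\delta\rceil$, define

$$W(\eta)=(I-S_c)^{M_2}(I-\eta S_f)^{N_1}(I-S_c)^{M_1}.$$

We have $\langle u,W(0)u\rangle>0$. At $\eta=1/(\sigma N_1)$, the quantity $\langle u,W(\eta)u\rangle$ tends to $\varphi(1/\sigma)<0$ as $\delta\to0$ and $N_1\to\infty$. Fix a large $N_1\ge1/\sigma$. For every small $\delta$, continuity gives an $\eta\in(0,1]$ with $\langle u,W(\eta)u\rangle=0$.

Let $P=(I-S_f)^N$. It is a multiple of $uu^\top$ plus a matrix of norm at most $(1-\sigma^2)^N$. Therefore

$$\|PW(\eta)P\|\le3e^{-\sigma^2N}.$$

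For $N\ge M_1+M_2+N_1$, the period $PW(\eta)P$ has at most $3N$ steps. Repeating it alternates two V-cycles and gives

$$R\ge\frac{2(\sigma^2N-\log3)}{3N}.$$

This exceeds $\sigma^2/2$ for large $N$. ∎

## Appendix D. Limitations and Future Work

**Feedback and acceleration.** Our schedules do not depend on the sampled directions. In ENGINE, the LoRA factors and curvature vectors do, so the theorems concern its fixed-covariance quadratic model. They also exclude momentum, the subgrid correction, and steps that can increase the expected loss.

**The two-level constant.** The number of levels in Theorem 4.2 grows as the constant is approached. For exactly two levels we determine the order $\gamma\log(1/\gamma)$, but not its leading constant.

**Practical scope.** The fast schedules are tuned to specially built Hessians, and the constant in Theorem 4.1 is not optimized. We report no experiments. Whether unequal cycles help in fine-tuning remains to be tested.
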